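\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\pw}{p_{\mathrm{w}}}
\newcommand{\pwf}{p_{\mathrm{w}}^{(\mathrm{f})}}
\newcommand{\pwm}{p_{\mathrm{w}}^{(\mathrm{m})}}
\newcommand{\tb}{\bar{t}}

\title{A Short Proof of the Large-Group Limits\\ for Sequential Decision Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns a fusion center that collects binary decisions, issued at
random times by $N$ independent identical agents, and stops when one
alternative leads with at least $q$ votes. Dandach, Carli and Bullo described
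the accuracy and expected decision time of this scheme as $N\to\infty$.

We give short elementary proofs of their limits. First, we prove their main
result: under the fastest rule ($q=1$), both accuracy and speed are determined
by the earliest time at which an agent can decide. The proof uses a union
bound and a bound on the probability of a tie. Second, we treat the majority
rule in the same way. The original statements on the expected time omit an
integrability hypothesis and are false without it. We prove them under a
condition that is necessary and sufficient.
\end{abstract}

\section{Introduction}

\subsection{Problem setup}

A group of sequential decision makers (SDMs) must choose between two
hypotheses. Each member observes its own data and casts one vote at a time of
its choosing. A fusion center may act on the first lead that appears, which is
the \emph{fastest} rule, or wait until more than half of the group agrees,
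which is the \emph{majority} rule. We ask how often a large group errs and how
long it takes on average. Time is discrete, so opposite votes can arrive
together and cancel. This is the only real difficulty, because after such a
tie the whole group may have to wait for its slowest member.

\subsection{Literature review}

The model and the limits are due to Dandach, Carli and Bullo~\cite{DCB}. Our
numbering and comments refer to the arXiv version of their paper. Their main
result, Proposition~IV.1, concerns the fastest rule. Its proof expands the
decision probabilities into double binomial sums and estimates them case by
case, using Stirling's formula, a lemma on half binomial expansions and an
exchange of limits. This shows that the decision time converges in
probability, and convergence of the mean is then asserted without a tail
estimate. We know of no other proof of this result.

Kimura and Moehlis~\cite{KM} computed error rates and decision time
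distributions for related rules with drift-diffusion agents. Linn et
al.~\cite{Linn} studied the accuracy of the earliest deciders in a large
group. These models have continuous decision times, so ties do not occur.
Lawley~\cite{Lawley} studied the moments of the minimum of many first passage
times, assuming that its mean is finite for some group size. Our
integrability condition has the same form.

The tools we use are classical. Lemma~\ref{lem:tie} is an explicit instance,
for $d=1,2$, of the $O(n^{-d/2})$ bound on the return probability of a
$d$-dimensional random walk~\cite{Spitzer}. We prove it from Wallis's product
and the integral formula for negative moments in~\cite{CS}. The accuracy of
the majority rule is Condorcet's jury theorem, and our proof of its
monotonicity is the standard one, found for example in~\cite{Sht}.

\subsection{Contributions}

First, we prove \cite[Proposition~IV.1]{DCB} as Theorem~\ref{thm:fast}. The
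idea is that a group of odd size can be undecided only while some member is
silent. Choosing that member costs a factor $N$. The other members must tie at
every earlier time, and ties at just two fixed times have probability
$O(1/N)$. The two factors cancel, so the tail of the group's decision time is
at most a constant times the tail of one individual's. The full proof consists
of Lemmas~\ref{lem:remove} and~\ref{lem:tie} and the argument following the
theorem. It needs no formula for the group's decision probabilities.

Second, we obtain the results on the majority rule,
\cite[Propositions~IV.3 and~IV.4]{DCB}, with Chebyshev's inequality in place
of the bound on ties.

Third, we determine when the limits of the mean hold. They can fail under the
assumption made in~\cite{DCB}; see Remark~\ref{rem:counter}. We prove them in
every case in which they are true.

\subsection{Organization}

Section~\ref{sec:model} gives the model and the two lemmas.
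Section~\ref{sec:scal} analyzes the two rules, and Section~\ref{sec:conc}
concludes. The appendix, which is independent of the rest, gives a brief
derivation of the finite-$N$ recursion of~\cite{DCB}.

\section{Model of sequential aggregation and preliminary bounds}
\label{sec:model}

We describe an individual in Subsection~\ref{sub:sdm} and the group in
Subsection~\ref{sub:rule}. Subsection~\ref{sub:bounds} contains the two
estimates on which the analysis rests.

\subsection{Sequential decision makers}\label{sub:sdm}

The hypotheses are $H_0$ and $H_1$, labeled so that $H_1$ is true. SDM $i$
votes for $H_{d_i}$ at time $\tau_i\in\{1,2,\dots\}$. The pairs $(\tau_i,d_i)$
are independent copies of a pair $(\tau,d)$ with an arbitrary law. For
$j\in\{0,1\}$ put
\[
p_j(t)=\P[\tau=t,\ d=j],\qquad \pi_j(t)=\P[\tau\le t,\ d=j],
\]
\[
a(t)=\P[\tau=t],\qquad r(t)=\P[\tau>t],\qquad \pw=\P[d=0].
\]

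\subsection{The $q$ out of $N$ rule}\label{sub:rule}

In a group of $n\ge0$ SDMs, let the counter $C_j(t)$ be the number of votes
cast for $H_j$ up to time $t$. Given a threshold $q\ge1$, the fusion center
stops at
\[
T_{n,q}=\min\{t \mid C_0(t)\ne C_1(t)\ \text{and}\ \max(C_0(t),C_1(t))\ge q\}
\]
and chooses the hypothesis with the larger counter. If there is no such $t$,
then $T_{n,q}=\infty$. In a group of size $N$, the fastest rule has $q=1$ and
the majority rule has $q=\lceil N/2\rceil$. We write $\pwf(N)$ and $\pwm(N)$
for their probabilities of choosing $H_0$. As in~\cite{DCB}, the following
assumption is in force throughout, and limits in $N$ are taken over odd
values.

\begin{assumption}\label{ass}
The group size $N$ is odd, and $\tau<\infty$ almost surely.
\end{assumption}

\subsection{Two elementary bounds}\label{sub:bounds}

\begin{lemma}[Removing one SDM]\label{lem:remove}
For $q\le\lceil N/2\rceil$ and $t\ge0$,
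\begin{equation}\label{eq:remove}
r(t)\,\P[T_{N-1,q}>t]\ \le\ \P[T_{N,q}>t]\ \le\ N\,r(t)\,\P[T_{N-1,q}>t].
\end{equation}
Consequently, if $\P[T_{N-1,q}=\infty]>0$ and $\E[\tau]=\infty$, then
$\E[T_{N,q}]=\infty$.
\end{lemma}

\begin{IEEEproof}
Once all $N$ SDMs have voted, the counters differ and the larger is at least
$\lceil N/2\rceil$. Hence $\{T_{N,q}>t\}$ is the union of the $N$ events
$\{T_{N,q}>t,\ \tau_i>t\}$. While SDM $i$ is silent, the counters are those of
the other $N-1$ SDMs. So each of these events has probability
$r(t)\,\P[T_{N-1,q}>t]$, which gives~\eqref{eq:remove}. For the last claim,
sum the lower bound over $t$.
\end{IEEEproof}

We say that a group \emph{ties at $s$} if the two hypotheses receive equally
many votes, possibly none, at the instant $s$.

\begin{lemma}[Probability of ties]\label{lem:tie}
In a group of $n\ge0$ SDMs, if $a(s)>0$, then
\[
\P[\text{tie at }s]\le\frac{1}{\sqrt{(n+1)\,a(s)}}.
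\]
If also $u\ne s$ and $a(u)>0$, then
\[
\P[\text{ties at }s\text{ and }u]\le\frac{1}{(n+1)\sqrt{a(s)\,a(u)}}.
\]
\end{lemma}

\begin{IEEEproof}
Condition on $\tau_1,\dots,\tau_n$; the votes remain independent. Let $K$ be
the number of SDMs voting at $s$, and let $h_s$ be the conditional probability
of a tie at $s$. If $K$ is odd, then $h_s=0$. If $K=2k$, then, with
$x=p_1(s)/a(s)$,
\[
h_s^2=\left[\binom{2k}{k}x^k(1-x)^k\right]^2
\le\left[\binom{2k}{k}4^{-k}\right]^2
=\frac1{2k+1}\prod_{j=1}^{k}\Big(1-\frac1{4j^2}\Big).
\]
In both cases $h_s^2\le1/(K+1)=\int_0^1z^K\,dz$. Since $K$ is binomial with
parameters $n$ and $a(s)$,
\[
\E[h_s^2]\le\int_0^1\big(1-a(s)+a(s)z\big)^n\,dz\le\frac1{(n+1)\,a(s)}.
\]
Disjoint sets of SDMs vote at $s$ and at $u$, so the two probabilities in the
statement are $\E[h_s]$ and $\E[h_sh_u]$. Apply the Cauchy--Schwarz
inequality.
\end{IEEEproof}

\section{Scalability analysis}\label{sec:scal}

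We now let $N$ grow, for the fastest rule in Subsection~\ref{sub:fast} and for
the majority rule in Subsection~\ref{sub:maj}.

\subsection{The fastest rule in large groups}\label{sub:fast}

In this subsection we write $T_n$ for $T_{n,1}$. Note that $T_n>t$ exactly
when the group ties at every instant up to $t$.

\begin{theorem}[Accuracy and mean time of the fastest rule]\label{thm:fast}
Under Assumption~\ref{ass}, let $\tb=\min\{t\mid a(t)>0\}$.
\begin{enumerate}
\item[(i)] The probability of error satisfies
\[
\lim_{N\to\infty}\pwf(N)=
\begin{cases}
0, & \text{if } p_1(\tb)>p_0(\tb),\\
1, & \text{if } p_1(\tb)<p_0(\tb),\\
1/2, & \text{if } p_1(\tb)=p_0(\tb).
\end{cases}
\]
\item[(ii)] We have $\lim_{N\to\infty}\E[T_N]=\tb$ if and only if
$\E[T_M]<\infty$ for some odd $M$. In particular, the limit holds if
$\E[\tau]<\infty$, which is the case $M=1$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
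Nobody votes before $\tb$, so $T_N\ge\tb$. Let $D_N=C_1(\tb)-C_0(\tb)$. By
Lemma~\ref{lem:tie},
\begin{equation}\label{eq:first}
\P[T_N>\tb]=\P[D_N=0]\le\big(N a(\tb)\big)^{-1/2}\longrightarrow0.
\end{equation}

(i) When $D_N\ne0$, its sign is the group's decision. Hence
$\pwf(N)=\P[D_N<0]+o(1)$. Now $D_N$ is a sum of $N$ i.i.d.\ variables with
values in $\{-1,0,1\}$ and mean $p_1(\tb)-p_0(\tb)$. If this mean is nonzero,
the law of large numbers gives the limit. If it is zero, then $D_N$ is
symmetric and $\P[D_N<0]=(1-\P[D_N=0])/2\to1/2$.

(ii) The condition is clearly necessary, so assume $\E[T_M]<\infty$. We have
\[
\E[T_N]=\tb+\sum_{t\ge\tb}\P[T_N>t],
\]
and each term of the series tends to $0$ by~\eqref{eq:first}. By dominated
convergence, it suffices to bound all but finitely many terms by a summable
sequence that does not depend on $N$.

Suppose $\E[\tau]<\infty$. If $\tau=\tb$ almost surely, then $T_N=\tb$ because
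$N$ is odd. Otherwise fix $u>\tb$ with $a(u)>0$. For $t\ge u$,
Lemmas~\ref{lem:remove} and~\ref{lem:tie} give
\begin{equation}\label{eq:key}
\P[T_N>t]\ \le\ N\,r(t)\,\P[N-1\text{ SDMs tie at }\tb\text{ and }u]
\ \le\ \frac{r(t)}{\sqrt{a(\tb)\,a(u)}},
\end{equation}
and $\sum_{t\ge0}r(t)=\E[\tau]<\infty$.

Suppose instead $\E[\tau]=\infty$. Then $T_{M-1}<\infty$ almost surely, by
Lemma~\ref{lem:remove}. So no time $s$ has $p_0(s)p_1(s)>0$, since otherwise
the $M-1$ SDMs could split evenly at $s$ and never produce a lead. Thus votes
never cancel, and $T_N=\min_{i\le N}\tau_i$. For $N\ge M$, the summable
sequence $\P[T_M>t]$ is the required bound.
\end{IEEEproof}

\begin{remark}[The condition cannot be dropped]\label{rem:counter}
In \cite[Proposition~IV.1]{DCB}, the limit in (ii) is stated under
Assumption~\ref{ass} alone. Take
\[
p_1(t)=2p_0(t)=\frac{2}{3t(t+1)},\qquad t\ge1.
\]
Then $r(t)=1/(t+1)$, so Assumption~\ref{ass} holds and $\E[\tau]=\infty$. With
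positive probability, $N-1$ SDMs split evenly at time $1$.
Lemma~\ref{lem:remove} therefore gives $\E[T_{N,q}]=\infty$ for every odd $N$
and every $q\le\lceil N/2\rceil$. Since $\pw=1/3$, the same example
contradicts case (A1) of \cite[Proposition~IV.4]{DCB}. This obstruction to a
finite mean is already noted in \cite[Proposition~II.6]{DCB}.
\hfill$\square$
\end{remark}

\subsection{The majority rule in large groups}\label{sub:maj}

Write $N=2m-1$, so that $q=m$, and put
\[
f_N(x)=\sum_{k=m}^{N}\binom Nk x^k(1-x)^{N-k}.
\]
A counter that reaches $m$ is necessarily the larger one. Hence
\begin{equation}\label{eq:maj}
\P[\text{the group has chosen }H_j\text{ by time }t]
=\P[C_j(t)\ge m]=f_N(\pi_j(t)).
\end{equation}

\begin{proposition}[Accuracy of the majority rule]\label{prop:acc}
Under Assumption~\ref{ass}, $\pwm(N)=f_N(\pw)$. Moreover:
\begin{enumerate}
\item[(i)] if $0<\pw<1/2$, then $\pwm(N)$ decreases strictly to $0$, and
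$\pwm(N)\le\pw\,\big(4\pw(1-\pw)\big)^{m-1}$;
\item[(ii)] if $1/2<\pw<1$, then $\pwm(N)$ increases strictly to $1$;
\item[(iii)] if $\pw\in\{0,1/2,1\}$, then $\pwm(N)=\pw$;
\item[(iv)] for fixed $N$ and $\pw\to0$,
$\pwm(N)=\binom Nm\pw^m+O(\pw^{m+1})$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Let $t\to\infty$ in~\eqref{eq:maj} to get the formula, and read off (iv). Put
$x=\pw$. For $x<1/2$, each of the $2^{N-1}=4^{m-1}$ vote patterns with a wrong
majority has probability at most $x^m(1-x)^{m-1}$. This gives the bound in
(i). Two further votes change the outcome only if both oppose a majority of
one, so
\[
f_{N+2}(x)-f_N(x)
=\binom Nm\big(x^{m+1}(1-x)^m-x^m(1-x)^{m+1}\big),
\]
which has the sign of $2x-1$ for $0<x<1$. This completes (i). Statements (ii)
and (iii) follow from $f_N(0)=0$ and $f_N(1-x)=1-f_N(x)$.
\end{IEEEproof}

The coefficient in (iv) satisfies $\binom Nm\sim4^m/\sqrt{2\pi N}$ by
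Stirling's formula. The prefactor $\sqrt{N/(2\pi)}$ printed in
\cite[Proposition~IV.3]{DCB} should be corrected accordingly.

\begin{proposition}[Mean time of the majority rule]\label{prop:time}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] Suppose $\pw<1/2$. Let $t_<=\max\{t\ge0\mid\pi_1(t)<1/2\}$ and
$t_>=\min\{t\mid\pi_1(t)>1/2\}$. Then
\[
\lim_{N\to\infty}\E[T_{N,m}]=\frac{t_<+t_>+1}{2}
\]
if and only if $\E[T_{M,\lceil M/2\rceil}]<\infty$ for some odd $M$.
\item[(ii)] Suppose $\pw=1/2$. Let $t_j=\inf\{t\mid\pi_j(t)=1/2\}$, possibly
infinite. Then $\lim_{N\to\infty}\E[T_{N,m}]=(t_0+t_1)/2$.
\end{enumerate}
\end{proposition}

Part (i) is case (A1) of~\cite{DCB}, and part (ii) covers cases (A2)--(A4).

\begin{IEEEproof}
By~\eqref{eq:maj}, $\P[T_{N,m}>t]=1-f_N(\pi_0(t))-f_N(\pi_1(t))$. By
Proposition~\ref{prop:acc}, $f_N(x)$ tends to $0$, $1/2$ or $1$ according as
$x<1/2$, $x=1/2$ or $x>1/2$. So in both parts $\P[T_{N,m}>t]$ converges for
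each $t$. In (i) the limit is $1$ for $t\le t_<$, is $1/2$ for $t_<<t<t_>$,
and is $0$ afterwards. In (ii) it is
$\frac12(\mathbf 1_{t<t_0}+\mathbf 1_{t<t_1})$. Summed over $t\ge0$, these
give the stated values. It remains to justify summing the limits.

In (ii), Fatou's lemma applies if $t_0+t_1=\infty$. Otherwise
$T_{N,m}\le\max(t_0,t_1)$ almost surely, and the sum has boundedly many terms.

In (i), the condition is clearly necessary, so assume it. Let $t\ge t_>$ and
$x=\pi_1(t_>)>1/2$. If $T_{N-1,m}>t$, then at most $(N-1)/2$ of the $N-1$ SDMs
have voted for $H_1$ by time $t_>$. For $N\ge3$, Lemma~\ref{lem:remove} and
Chebyshev's inequality give
\[
\P[T_{N,m}>t]\le\frac{N\,r(t)}{(N-1)(2x-1)^2}\le\frac{2\,r(t)}{(2x-1)^2}.
\]
If $\E[\tau]<\infty$, dominated convergence finishes the proof. If
$\E[\tau]=\infty$, Lemma~\ref{lem:remove} forces $\pw=0$, since otherwise
$M-1$ SDMs could split evenly and never reach the threshold
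$\lceil M/2\rceil$. Then $\P[T_{N,m}>t]=1-f_N(\pi_1(t))$ is nonincreasing in
$N$ for $t\ge t_>$, by Proposition~\ref{prop:acc}. Its value at $N=M$ is a
summable bound for all $N\ge M$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

In a large group, the limiting accuracy of the fastest and majority rules
follows from the law of large numbers, symmetry and the rarity of ties. The
limiting mean time needs one further observation: an undecided group contains
a silent member, and the remaining members are undecided at a suitable fixed
time with probability $O(1/N)$. The same observation shows that the limits of
the mean fail only when the mean is infinite for every odd group size.

\appendix[Decision probabilities for a fixed group size]

The recursion of \cite[Section~III]{DCB} can be written as one formula, valid
for all $N$ (odd or even) and all $q$. Let $W$ be the set of pairs $(k,l)$ of
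nonnegative integers with $k=l$ or $\max(k,l)<q$. These are the counter values
at which the fusion center waits. Let $g_0$ be the indicator of $(0,0)$, and
define
\[
g_t(k,l)=\sum_{\substack{(k',l')\in W\\ k'\le k,\ l'\le l}}
g_{t-1}(k',l')\,\frac{p_0(t)^{k-k'}\,p_1(t)^{l-l'}}{(k-k')!\,(l-l')!}.
\]

\begin{proposition}[A single recursion]
For $t\ge1$ and $k+l\le N$,
\begin{equation}\label{eq:rec}
\P[T_{N,q}\ge t,\ C_0(t)=k,\ C_1(t)=l]
=\frac{N!}{(N-k-l)!}\,r(t)^{N-k-l}\,g_t(k,l).
\end{equation}
If $k,l<q$, then $g_t(k,l)=\pi_0(t)^k\pi_1(t)^l/(k!\,l!)$.
\end{proposition}

\begin{IEEEproof}
By the multinomial law, a path of the counters from $(0,0)$ to $(k,l)$ with
increments $(k_s,l_s)$, $1\le s\le t$, has probability
\[
\frac{N!}{(N-k-l)!}\,r(t)^{N-k-l}
\prod_{s=1}^t\frac{p_0(s)^{k_s}p_1(s)^{l_s}}{k_s!\,l_s!}.
\]
The event $T_{N,q}\ge t$ says that the path stays in $W$ before time $t$, and
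$g_t(k,l)$ is the sum of the products over such paths. If $k,l<q$, every path
qualifies, and the multinomial theorem evaluates the sum.
\end{IEEEproof}

Summing~\eqref{eq:rec} over $l>k$, $l\ge q$ gives the probability of choosing
$H_1$ at time $t$, and symmetrically for $H_0$. Besides $\pi_0(t)$ and
$\pi_1(t)$, only the values $g_t(s,s)$ with $q\le s\le N/2$ need to be stored,
so the memory required is linear in $N$. In the notation of~\cite{DCB},
$\alpha(t,k,l)=(k+l)!\,g_t(k,l)$ and $\bar\alpha(t,s)=(2s)!\,g_t(s,s)$.
Grouping the terms by $(k',l')$ gives \cite[Proposition~III.1]{DCB}.

\end{document}
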